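# A Resolvent Criterion for Uniform Smoothing and Maximal Regularity of Nonexpansive Semigroups in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a maximal monotone operator $A$ in a real Hilbert space, we study the nonexpansive semigroups generated by $u'+Au\ni b$ with $b$ constant. We prove that three properties, each required uniformly over all equilibria $b\in Az$, are equivalent: uniform asymptotic regularity with a scale-invariant modulus, a smoothing estimate of order $1/t$, and maximal $L^p$-regularity for one or all $1<p<\infty$. They hold exactly when the tangent planes of the graph of $A$ satisfy a uniform resolvent estimate. This extends de Simon's theorem and its converse from linear contraction semigroups to nonlinear ones. An example shows that smoothing for $b=0$ alone does not imply maximal regularity. We give applications to inexact iterations, constrained variational inequalities, and elastic systems with nonlinear damping.

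## 1. Introduction

Throughout, $H$ is a real Hilbert space, $H_{\mathbb C}$ is its complexification, and $A\subset H\times H$ is a maximal monotone operator, identified with its graph. Put $C=\overline{D(A)}$ and consider the problem
$$u'+Au\ni f,\qquad u(0)=x\in C. \tag{1}$$
When $f$ is a constant $b$, we write $u(t)=T_b(t)x$. Then $T_b$ is a nonexpansive semigroup on $C$ with fixed point set $A^{-1}b$. Every nonexpansive semigroup on a closed convex set equals $T_0$ for some $A$ [2].

A semigroup $T$ is *uniformly asymptotically regular* (u.a.r.) when
$$\lim_{t\to\infty}\sup_{x\in B}\|T(t+h)x-T(t)x\|=0 \tag{2}$$
for each $h\ge0$ and each bounded $B\subset C$. Latif and Eslamian [1], like Aleyner and Censor [3] before them, assume (2) in order to approximate common fixed points. Their method ends with the viscosity step of Marino and Xu [4], which for a single mapping $T$ reads
$$x_{n+1}=\theta_n\gamma\psi(x_n)+(I-\theta_nG)Tx_n, \tag{3}$$
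where $\psi$ is a contraction and $G$ is a strongly positive bounded operator. This raises two questions. How can asymptotic regularity be recognized from the generator? How does it respond to a forcing term, such as the viscosity in (3)?

For linear $A$, the estimate $\|T_0(t+h)-T_0(t)\|\le Kh/t$ expresses bounded analyticity, and it is equivalent to
$$\sup_{\xi\in\mathbb R\setminus\{0\}}\|\xi(i\xi+A)^{-1}\|<\infty. \tag{4}$$
Neuberger [5] and Kato [6] obtained analyticity from bounds smaller than $2$ on $\|T_0(h)-I\|$. De Simon [7] proved that, in a Hilbert space, (4) implies *maximal $L^p$-regularity*: $\|u'\|_p\le K_p\|f\|_p$ for $x=0$ and $1<p<\infty$. The converse also holds; see [8]. Kalton and Lancien [9] showed that de Simon's theorem fails in general Banach spaces.

For the subdifferential $A=\partial\Phi$ of a proper lower semicontinuous convex function, Brezis [2, 10] proved maximal $L^2$-regularity. He also proved the smoothing estimate
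$$\|T_b(t+h)x-T_b(t)x\|\le Kh\Big(\|c-b\|+\frac{\|x-z\|}{t}\Big),\qquad (z,c)\in A,\ x\in C,\ t,h>0, \tag{5}$$
with $K=1$. Arendt and Hauer [11] applied this theory to perturbed gradient systems. Bénilan and Crandall [12] derived smoothing from homogeneity, and Baillon and Haddad [13] derived analyticity for linear angle-bounded operators. These are sufficient conditions, resting on a potential, a symmetry, or an angle bound. We know of no published necessary and sufficient condition for nonlinear $A$.

In this paper we give one. Call $(w,a)\in H_{\mathbb C}\times H_{\mathbb C}$ a *tangent pair* of $A$ at $(z,b)\in A$ if some map $\gamma$ from a neighborhood of $0\in\mathbb C$ into $A$ satisfies $\gamma(0)=(z,b)$ and
$$\gamma(\zeta)=\big(z+\operatorname{Re}(\zeta w),\ b+\operatorname{Re}(\zeta a)\big)+o(|\zeta|). \tag{6}$$
For $M\ge1$, our condition is
$$|\xi|\,\|w\|\le M\|i\xi w+a\|\quad\text{for all }\xi\in\mathbb R\text{ and all tangent pairs }(w,a). \tag{$R_M$}$$
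For linear $A$, the tangent pairs form the complexified graph, so this is (4).

Theorem 6 shows that $(R_M)$ for some $M$ is equivalent to each of the following, required uniformly over all equilibria: the estimate (5), a scale-invariant form of (2), and maximal $L^p$-regularity. Theorem 8 shows that (5) for $b=0$ alone is not enough. We do not characterize the qualitative property (2) for a single semigroup.

The main new tool is Lemma 3, which places averages of points of the graph close to tangent pairs. Its first step is the transportation formula of [14]. The passage from $p=2$ to other exponents adapts the level set method of Burkholder and Gundy [15] and the idea of Lipschitz truncation [16].

## 2. Preliminaries

A *strong solution* of (1) is locally absolutely continuous and satisfies the inclusion almost everywhere. A *weak solution* is a locally uniform limit of strong solutions whose right-hand sides converge to $f$ in $L^1_{\rm loc}$. We write $J_\lambda=(I+\lambda A)^{-1}$ and $A_\lambda=(I-J_\lambda)/\lambda$. We use the Hardy–Littlewood maximal theorem, Plancherel's theorem, and the almost everywhere differentiability of Lipschitz maps from $\mathbb R^2$ into $H$ [17].

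**Lemma 1** (see [2, Chapters II and III]). *Let $x\in C$, let $f\in L^1_{\rm loc}([0,\infty);H)$, and let $\Phi$ be proper, lower semicontinuous, and convex.*

(a) *Problem (1) has a unique weak solution $u$, which is strong if it is locally absolutely continuous. The solutions with $A_\varepsilon$ in place of $A$ converge locally uniformly to $u$ as $\varepsilon\to0$. Any two weak solutions satisfy*
$$\|u(t)-\tilde u(t)\|\le\|u(s)-\tilde u(s)\|+\int_s^t\|f-\tilde f\|,\qquad s\le t. \tag{7}$$

(b) *If $(x,c)\in A$ and $f\in C^1([0,t_0];H)$, then $u$ is Lipschitz on $[0,t_0]$ with constant $\|f(0)-c\|+\int_0^{t_0}\|f'\|$.*

(c) *If $A=\partial\Phi$, then (5) holds with $K=1$. If also $\Phi(x)<\infty$ and $f\in L^2(0,t_0;H)$, then $u\in W^{1,2}(0,t_0;H)$.*

(d) *If $\Phi\circ J_\lambda\le\Phi$ for all $\lambda>0$, then $A+\partial\Phi$ is maximal monotone.*

**Lemma 2.** (a) *Every tangent pair satisfies $\operatorname{Re}\langle a,w\rangle\ge0$. If $A$ is a subdifferential, then $\langle a,w\rangle$ is real, and so $(R_1)$ holds.*

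(b) *Condition $(R_M)$ is preserved by translations of the graph and by positive multiples of $A$. It implies $(R_{5M})$ for $A_\varepsilon$ and $(R_{15M})$ for $A_\varepsilon+\varepsilon I$, for every $\varepsilon>0$.*

*Proof.* (a) By (6), the set of pairs $(\operatorname{Re}(\zeta w),\operatorname{Re}(\zeta a))$ is monotone, and it is cyclically monotone if $A$ is. Taking $\zeta=1,i$ gives the first claim. Cyclic monotonicity along polygons inscribed in $|\zeta|=1$, in both orientations, gives
$$0=\oint\langle\operatorname{Re}(\zeta a),d\operatorname{Re}(\zeta w)\rangle=\pi\operatorname{Im}\langle a,w\rangle.$$

(b) Translations leave tangent pairs unchanged, and linear isomorphisms of $H\times H$ map tangent pairs to tangent pairs. This gives the first claim.

If $\operatorname{Re}\mu\ge0$, part (a) gives $(\operatorname{Re}\mu)\|w\|\le\|\mu w+a\|$. Hence $|\operatorname{Im}\mu|\|w\|\le2M\|\mu w+a\|$, and
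$$|\mu|\|w\|\le3M\|\mu w+a\|,\qquad \|a\|\le4M\|\mu w+a\|.$$
Thus adding $\varepsilon I$ at most triples $M$. The tangent pairs of $A_\varepsilon$ are $(w+\varepsilon a,a)$. With $\mu=i\xi/(1+i\xi\varepsilon)$, we have
$$g:=i\xi(w+\varepsilon a)+a=(1+i\xi\varepsilon)(\mu w+a).$$
Therefore $\|a\|\le4M\|g\|$ and $|\xi|\|w+\varepsilon a\|\le5M\|g\|$. $\square$

**Lemma 3.** *Let $(u,a):[0,1]\to A$ be square integrable, and let $c:[0,1]\to\mathbb C$ be measurable with $|c|\le1$ and $\int c=0$. Put*
$$w=\int cu,\qquad d=\int ca,\qquad E=\frac12\iint\langle a(s)-a(s'),u(s)-u(s')\rangle\,ds\,ds'.$$
*For each $\lambda>0$ there is $\rho\in H_{\mathbb C}$ with $\|\rho\|\le9\sqrt{\lambda E}$ such that $(w+\rho,d-\rho/\lambda)$ is a tangent pair. Consequently, $(R_M)$ implies*
$$\xi\|w\|\le M\|i\xi w+d\|+27M\sqrt{\xi E},\qquad \xi>0. \tag{8}$$

*Proof.* Replacing $A$ by $\lambda A$, we may take $\lambda=1$. Let $e(s,s')\ge0$ be the integrand in $E$. For $|\zeta|\le1$, the function $m_\zeta=1+\operatorname{Re}(\zeta c)$ is a probability density bounded by $2$. The corresponding means of $u$ and $a$ are
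$$u_\zeta=u_0+\operatorname{Re}(\zeta w),\qquad a_\zeta=a_0+\operatorname{Re}(\zeta d).$$
For every $(x,y)\in A$,
$$\begin{aligned}0\le\int\langle y-a,x-u\rangle m_\zeta&=\langle y-a_\zeta,x-u_\zeta\rangle+\frac12\iint e(s,s')m_\zeta(s)m_\zeta(s')\\&\le\langle y-a_\zeta,x-u_\zeta\rangle+4E.\end{aligned} \tag{9}$$
The map $r(\zeta)=J_1(u_\zeta+a_\zeta)-u_\zeta$ is Lipschitz, and
$$\gamma(\zeta):=(u_\zeta+r(\zeta),\,a_\zeta-r(\zeta))\in A.$$

For $\sigma\in\{1,i\}$, write $w_\sigma,d_\sigma,c_\sigma$ for the real parts of $\sigma w,\sigma d,\sigma c$. Since $\int c_\sigma=0$,
$$\langle d_\sigma,w_\sigma\rangle=-\frac12\iint e(s,s')c_\sigma(s)c_\sigma(s')\le E.$$
Let $\zeta$ belong to the square $Q=[-\frac14,\frac14]^2$. Apply (9), with parameter $\zeta\mp\sigma/2$, to $(x,y)=\gamma(\zeta)$. This gives
$$\tfrac14\langle d_\sigma,w_\sigma\rangle\pm\tfrac12\langle d_\sigma-w_\sigma,r(\zeta)\rangle-\|r(\zeta)\|^2\ge-4E.$$
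Hence $|\langle d_\sigma-w_\sigma,r\rangle|\le9E$ on $Q$.

Let $\partial_\sigma$ denote the derivative in the direction $\sigma$. Wherever $r$ is differentiable, monotonicity gives $\langle d_\sigma-\partial_\sigma r,w_\sigma+\partial_\sigma r\rangle\ge0$, so
$$\|\partial_\sigma r\|^2\le E+\partial_\sigma\langle d_\sigma-w_\sigma,r\rangle.$$
Integration along segments parallel to $\sigma$ shows that the mean of $\|\partial_\sigma r\|^2$ over $Q$ is at most $37E$. Thus at some point of differentiability, $\rho=\partial_1r-i\partial_ir$ satisfies $\|\rho\|^2\le74E$. The expansion of $\gamma$ at that point shows that $(w+\rho,d-\rho)$ is a tangent pair.

For (8), take $\lambda=1/\xi$ and apply $(R_M)$ to the resulting tangent pair. The error is at most $(1+\sqrt2M)\xi\|\rho\|\le27M\sqrt{\xi E}$. $\square$

We next apply (8) on time windows. Fix an integer $N\ge2$. Given $v,f\in L^2(\mathbb R;H)$, $t\in\mathbb R$, and $\ell>0$, put
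$$V_k=\int_0^1v(t+\ell s)e^{-2\pi iks}\,ds,\qquad F_k=\int_0^1f(t+\ell s)e^{-2\pi iks}\,ds.$$
Let $u$ be a primitive of $v$ and let $a=f-v$. Define $E$ by the formula of Lemma 3 for $u(t+\ell\,\cdot)$ and $a(t+\ell\,\cdot)$, whether or not this pair takes values in $A$. With $\Gamma=10^5M^2N^3$, set
$$q(t,\ell)=(N-1)^2\|V_N-V_{N-1}\|^2-3M^2\|V_N\|^2-\Gamma\Big(\|F_N\|^2+\|F_{N-1}\|^2+\frac E\ell\Big). \tag{10}$$
This depends only on the restrictions of $v$ and $f$ to $[t,t+\ell]$. Finally, put
$$\omega(s)=\min\{1,s^{-3/2}\},\qquad v_h(t)=\frac1h\int_{t-h}^tv.$$

**Lemma 4.** *There are $N$ and $K$, depending only on $M$, with the following properties.*

(a) $|q(t,\ell)|\le K\big(\ell^{-1}\int_t^{t+\ell}(\|v\|+\|f\|)\big)^2$.

(b) *If $A$ satisfies $(R_M)$ and a primitive $u$ of $v$ satisfies $u'+Au\ni f$ almost everywhere on $[t,t+\ell]$, then $q(t,\ell)\le0$.*

(c) *For every $h>0$,*
$$K^{-1}\|v-v_h\|_2^2\le\int_0^\infty\Big(\int_{\mathbb R}q(t,\ell)\,dt\Big)\omega\Big(\frac\ell h\Big)\frac{d\ell}\ell+K\|f\|_2(\|f\|_2+\|v\|_2). \tag{11}$$

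*Proof.* Part (a) follows from the definitions.

(b) For $k\ne0$, integration by parts gives
$$\int_0^1u(t+\ell s)e^{-2\pi iks}ds=\frac{\ell}{2\pi ik}(V_k-V_0).$$
Apply Lemma 3 on the window, with
$$c(s)=\frac{Ne^{-2\pi iNs}-(N-1)e^{-2\pi i(N-1)s}}{2N},\qquad \xi=\frac{2\pi(N-1)}\ell.$$
Then
$$2Ni\xi w=(N-1)(V_N-V_{N-1}),\qquad 2N(i\xi w+d)=NF_N-(N-1)F_{N-1}-V_N.$$
Thus (8) yields
$$(N-1)\|V_N-V_{N-1}\|\le M\|V_N\|+MN(\|F_N\|+\|F_{N-1}\|)+54MN\sqrt{2\pi NE/\ell}.$$
Squaring gives $q\le0$.

(c) Write $\hat v(\eta)=\int v(t)e^{-2\pi i\eta t}dt$ and $\tau=\ell\eta$. The map $v\mapsto V_k$ has Fourier multiplier $(e^{2\pi i\tau}-1)/(2\pi i(\tau-k))$, whose squared modulus is
$$\mu_k(\tau)=\frac{\sin^2\pi\tau}{\pi^2(\tau-k)^2}.$$
We have $\int\mu_k=1$, and $\int\mu_k(\tau)|\tau|^{-1}d\tau<\infty$ for $k\ge1$. Hence the terms containing $F_N,F_{N-1}$ contribute at most $K\|f\|_2^2$, in absolute value, to the integral in (11).

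For the term containing $E$, write $\Delta_yu=u(\cdot+y)-u$. This function belongs to $W^{1,2}(\mathbb R;H)$ and has derivative $\Delta_yv$, so $\int\langle\Delta_yv,\Delta_yu\rangle=0$. For $|y|\le\ell$, Plancherel's theorem gives
$$\frac1\ell\Big|\int\langle\Delta_yf,\Delta_yu\rangle\Big|\le\int\min\Big\{2\pi\ell|\eta|,\frac2{\pi\ell|\eta|}\Big\}\|\hat f\|\|\hat v\|\,d\eta.$$
The integral of this minimum against $d\ell/\ell$ is an absolute constant. So this term contributes at most $K\|f\|_2\|v\|_2$ in absolute value.

Since $\|\hat v\|$ is even, the first two terms of (10) contribute $\int_0^\infty\Psi(h\eta)\|\hat v(\eta)\|^2d\eta$, where
$$\Psi(y)=\int_{\mathbb R}\mu_N(\tau)\Big[\frac{(N-1)^2}{(\tau-N+1)^2}-3M^2\Big]\omega\Big(\frac{|\tau|}y\Big)\frac{d\tau}{|\tau|}.$$
On $[N-\frac12,N]$ we have $\mu_N\ge4/\pi^2$. Hence the first term in the bracket contributes at least $\frac N{2\pi^2}\omega(N/y)$. For the second, use
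$$\omega(|\tau|/y)\le\max\{1,(N/|\tau|)^{3/2}\}\,\omega(N/y).$$
Splitting at $|\tau|=N/2$ gives
$$\int\mu_N(\tau)\max\{1,(N/|\tau|)^{3/2}\}\frac{d\tau}{|\tau|}\le2^{3/2}+\frac4{\pi^2}\int\frac{\sin^2\pi\tau}{|\tau|^{5/2}}d\tau=:c_0<\infty.$$
Choose $N\ge2\pi^2(3c_0M^2+1)$. Then
$$\Psi(y)\ge\omega(N/y)\ge N^{-3/2}\min\{1,y^2\}.$$
The multiplier of $v\mapsto v-v_h$ is bounded by $\min\{2,\pi h|\eta|\}$, and (11) follows. $\square$

**Lemma 5.** *Let $\gamma$ satisfy (6), let $\phi\in C^2([0,t_0];\mathbb C)$, and put*
$$y=\operatorname{Re}(\phi w),\qquad g=\operatorname{Re}(\phi'w+\phi a).$$
*Let $u_\varepsilon$ solve $u'+Au\ni b+\varepsilon g$, starting from the first component of $\gamma(\varepsilon\phi(0))$. Then $y_\varepsilon=(u_\varepsilon-z)/\varepsilon$ converges uniformly to $y$ as $\varepsilon\downarrow0$.*

*Proof.* We have $y_\varepsilon(0)\to y(0)$. By Lemma 1(b), both $y_\varepsilon$ and $y_\varepsilon'$ are uniformly bounded. Apply monotonicity to $(u_\varepsilon,b+\varepsilon g-u_\varepsilon')$ and
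$$\gamma(\varepsilon\phi)=(z+\varepsilon y,\ b+\varepsilon(g-y'))+o(\varepsilon).$$
This gives $\langle y_\varepsilon'-y',y_\varepsilon-y\rangle\le o(1)$, uniformly for almost all $t$. Integration completes the proof. $\square$

## 3. Main Results

We now prove the characterization, and then show that the constant right-hand sides cannot be omitted from it.

**Theorem 6.** *For a maximal monotone operator $A$ in a real Hilbert space, the following are equivalent.*

(i) *$A$ satisfies $(R_M)$ for some $M$.*

(ii) *There is $K$ such that (5) holds for every $b\in H$.*

(iii) *There is a function $\delta$ with $\delta(\tau)\to0$ as $\tau\to\infty$ such that*
$$\|T_b(t+h)x-T_b(t)x\|\le\delta(t/h)\|x-z\|$$
*for all $(z,b)\in A$, $x\in C$, and $t,h>0$.*

(iv) *There are $\tau\ge0$ and $0\le\kappa<2$ such that*
$$\|T_b(\tau h+h)x-T_b(\tau h)x\|\le\kappa\|x-z\|$$
*for all $(z,b)\in A$, $x\in C$, and $h>0$.*

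(v) *For every $p\in(1,\infty)$ there is $K_p$ with the following property. For all $(z,b)\in A$ and $f\in L^p(0,\infty;H)$, the weak solution of $u'+Au\ni b+f$, $u(0)=z$, is strong and satisfies*
$$\|u'\|_p\le K_p\|f\|_p. \tag{12}$$

(vi) *The assertion in (v) holds for some $p\in(1,\infty)$.*

*Under (i), $K$ can be chosen to depend only on $M$, and $K_p$ only on $M$ and $p$.*

*Proof.* The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) and (v)$\Rightarrow$(vi) are immediate. Steps 1–4 derive (v) and (ii) from (i). Step 5 derives (i) from each of (iv) and (vi). Constants may change from line to line.

*Step 1: reduction.* Translate the graph so that the reference pair in (ii) or (v) is $(0,0)$. The operator $A_\varepsilon+\varepsilon I$ is Lipschitz and strongly monotone, vanishes at $0$, and satisfies $(R_{15M})$. Its solutions are bounded by $\|x\|+\int_0^t\|f\|$. Treating $\varepsilon u$ as a forcing term, Lemma 1(a) shows that they converge locally uniformly to the solutions for $A$.

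Estimate (5) passes to this limit. So does (12), by weak compactness in $L^p$. By (7), the same argument lets us approximate $f$ in $L^p$.

We may therefore assume that $A:H\to H$ is Lipschitz and strongly monotone, $A0=0$, and $f$ is bounded with compact support. Let $u$ be the solution with $u(0)=0$. Extend $u$ and $f$ by zero to $t<0$, and put $v=u'$. Then $u$ solves the equation on $\mathbb R$ and decays exponentially, so $v\in L^1\cap L^\infty$.

*Step 2: the case $p\ge2$.* By Lemma 4(b), $q\le0$ everywhere. Since $v_h\to0$ in $L^2$ as $h\to\infty$, (11) gives
$$\|v\|_2^2\le K\|f\|_2(\|f\|_2+\|v\|_2).$$
This proves (12) for $p=2$.

Let $p>2$ and $g=\|v\|+\|f\|$. Let $g^*(t)$ be the supremum of the means of $g$ over compact intervals containing $t$. For $\lambda>0$, the set $\Omega_\lambda=\{g^*>\lambda\}$ is open and has finite measure. Fix a component $J=(\alpha,\beta)$. The mean of $g$ over any interval containing $\alpha$ or $\beta$ is at most $\lambda$.

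Form $q$ from $v^J=v1_J$ and $f^J=f1_J$. If $[t,t+\ell]$ contains neither endpoint, it lies in $J$ or misses $J$, and $q\le0$. The remaining values of $t$ have measure at most $2\ell$, and for them $q\le K\lambda^2$ by Lemma 4(a). As $\int_0^\infty\omega(\ell/h)d\ell=3h$, (11) gives
$$\|v^J-(v^J)_h\|_2^2\le K\big(\lambda^2h+\|f^J\|_2\|g1_J\|_2\big). \tag{13}$$

Take $h>\|f^J\|_1/\lambda$. We claim that $\|(v^J)_h(t)\|\le3\lambda$ for all $t$. This is clear if $[t-h,t]$ misses $J$ or contains an endpoint. If $[t-h,t]\subset J$, apply (7) to $u$ and $u(\cdot-h)$:
$$\|u(t)-u(t-h)\|\le\|u(\alpha+h)-u(\alpha)\|+2\|f^J\|_1\le3\lambda h.$$
This proves the claim. Letting $h\downarrow\|f^J\|_1/\lambda$ in (13), we obtain
$$\int_J(\|v\|-3\lambda)_+^2\le K\big(\lambda\|f^J\|_1+\|f^J\|_2\|g1_J\|_2\big)\le K\|f^J\|_2\|g^*1_J\|_2.$$
Outside $\Omega_\lambda$ we have $\|v\|\le\lambda$ almost everywhere. Summing over the components gives
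$$\int(\|v\|-3\lambda)_+^2\le K\Big(\int_{\Omega_\lambda}\|f\|^2\Big)^{1/2}\Big(\int_{\Omega_\lambda}(g^*)^2\Big)^{1/2}.$$
Multiply by $\lambda^{p-3}$ and integrate in $\lambda$. The Cauchy–Schwarz, Hölder, and maximal inequalities yield
$$\|v\|_p^p\le K_p\Big(\int\|f\|^2(g^*)^{p-2}\Big)^{1/2}\|g^*\|_p^{p/2}\le K_p\|f\|_p(\|v\|_p+\|f\|_p)^{p-1}.$$
Since $\|v\|_p<\infty$, (12) follows.

*Step 3: the case $1<p<2$.* Fix $\lambda,t_0>0$. On $[0,t_0]$ solve
$$d'+\lambda\,\partial\|\cdot\|(d)\ni-f-A(u+d)+Au,\qquad d(0)=0.$$
The right-hand side is Lipschitz in $d$. A weak solution therefore exists by (7) and the contraction principle in an exponentially weighted supremum norm. It belongs to $W^{1,2}$ by Lemma 1(c).

Put $\tilde u=u+d$ and $\tilde f=\tilde u'+A\tilde u$. Then $\tilde f\in-\lambda\,\partial\|\cdot\|(d)$, so $\|\tilde f\|\le\lambda$. Let $U=\{t\in[0,t_0]:d(t)\ne0\}$. Almost everywhere off $U$, we have $d'=0$, $\tilde u'=v$, and $\tilde f=f$. Almost everywhere on $U$, monotonicity gives $\|d\|'\le\|f\|-\lambda$. Integrating, we find $\lambda|U|\le\int_U\|f\|$. Hence
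$$\lambda|U|\le2\int_{\{\|f\|>\lambda/2\}}\|f\|,\qquad \int_0^{t_0}\|\tilde f\|^2\le\lambda^2|U|+\int_{\{\|f\|\le\lambda\}}\|f\|^2.$$
Moreover,
$$\lambda^2|\{t\le t_0:\|v\|>\lambda\}|\le\lambda^2|U|+\int_0^{t_0}\|\tilde u'\|^2.$$
Apply the case $p=2$ to $\tilde f1_{[0,t_0]}$ and let $t_0\to\infty$. This gives
$$\lambda^2|\{\|v\|>\lambda\}|\le K\int\min\{\|f\|^2,\lambda\|f\|\}. \tag{14}$$
Multiplying by $\lambda^{p-3}$ and integrating proves (12) for $1<p<2$.

*Step 4: smoothing.* By (14), $\lambda|\{\|v\|>\lambda\}|\le K\|f\|_1$. Given $x,b\in H$ and $t,\varepsilon>0$, choose
$$f(s)=\begin{cases}x/\varepsilon+A(sx/\varepsilon),&0\le s\le\varepsilon,\\ b,&\varepsilon<s\le\varepsilon+t,\\0,&s>\varepsilon+t.\end{cases}$$
Then $u(\varepsilon+s)=T_b(s)x$ for $0\le s\le t$, and $\|f\|_1\to\|x\|+t\|b\|$ as $\varepsilon\to0$. The speed $\sigma(s)=\|\frac d{ds}T_b(s)x\|$ is nonincreasing by (7). Therefore $t\sigma(t)\le K(\|x\|+t\|b\|)$. Since $\|T_b(t+h)x-T_b(t)x\|\le h\sigma(t)$, we obtain (5).

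*Step 5: the converses.* Return to a general $A$. Let $(w,a)$ be a tangent pair at $(z,b)$, and let $\xi\ne0$.

Assume (iv). Put $h=\pi/|\xi|$ and
$$m=\max_\theta\|\operatorname{Re}(e^{i\theta}w)\|\ge\|w\|/\sqrt2.$$
Use Lemma 5 with $\phi(t)=e^{i(\xi t+\theta)}$, choosing $\theta$ so that $\|y(\tau h)\|=m$. Then $y(\tau h+h)=-y(\tau h)$ and $\|y(0)\|\le m$. By (7),
$$\|u_\varepsilon(t)-T_b(t)u_\varepsilon(0)\|\le\varepsilon t\|i\xi w+a\|.$$
Apply (iv) to $u_\varepsilon(0)$, divide by $\varepsilon$, and let $\varepsilon\to0$. We obtain
$$2m\le\kappa m+(2\tau+1)h\|i\xi w+a\|.$$
This gives $(R_M)$ with $M=\sqrt2\pi(2\tau+1)/(2-\kappa)$.

Assume (vi). If $\phi(0)=0$, Lemma 5 and weak lower semicontinuity give $\|y'\|_p\le K_p\|g\|_p$ on $[0,t_0]$. Apply this to $\phi(t)=te^{i\xi t}$ and to $-i\phi$, and add:
$$\|(1+i\xi t)w\|_{L^p(0,t_0)}\le2K_p\|w+t(i\xi w+a)\|_{L^p(0,t_0)}.$$
Divide by $\|t\|_{L^p(0,t_0)}$ and let $t_0\to\infty$. This gives $|\xi|\|w\|\le2K_p\|i\xi w+a\|$, which proves (i). $\square$

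**Corollary 7.** *Let $A:H\to H$ be monotone and Fréchet differentiable. The properties in Theorem 6 hold if and only if*
$$\sup_{z\in H}\ \sup_{\xi\in\mathbb R\setminus\{0\}}\|\xi(i\xi+A'(z))^{-1}\|<\infty.$$

*Proof.* The operator $A$ is continuous, hence maximal monotone. Its tangent pairs are exactly the pairs $(w,A'(z)w)$. If $i\xi+A'(z)$ is bounded below, it is invertible, being a norm limit of the invertible operators $\varepsilon+i\xi+A'(z)$. $\square$

No continuity of $A'$ is required. By contrast, without monotonicity a vector field can have stable Jacobians everywhere and still have a periodic orbit [18].

For linear $A$, every $T_b$ with $b$ in the range of $A$ is a translate of $T_0$. In the nonlinear case these semigroups carry additional information.

**Theorem 8.** *There is a maximal monotone operator $A$ in a separable Hilbert space, with a zero $e$, such that:*

(a) *estimate (5) holds for $b=0$ with $K=9$, so $T_0$ is u.a.r.;*

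(b) *for some bounded, compactly supported $f$, the weak solution of (1) with $x=e$ is nowhere differentiable on $(1,2)$.*

*Proof.* Let $H$ be the real Hilbert space of square summable sequences with $x_1\in\mathbb R$ and $x_k\in\mathbb C$ for $k\ge2$. Put $r_k=2^{-k^2}$. Define the skew-adjoint operator $Bx=(0,(ix_k/r_k)_{k\ge2})$ on its natural domain. For $0\le x_1\le1$, put
$$\Phi(x)=-x_1+\sum_{k\ge2}\Big[\frac{(|x_k|-r_k)_+^2}{2r_k}+(|x_k|-r_k+2^{-k}x_1)_+\Big],$$
and put $\Phi=+\infty$ elsewhere. The resolvents of $B$ fix $x_1$ and decrease each $|x_k|$. So $A=B+\partial\Phi$ is maximal monotone by Lemma 1(d). The point $e=(1,0,0,\dots)$ minimizes $\Phi$ and is a zero of $A$.

(a) The function $\Phi$ is invariant under rotation of each complex coordinate. Thus $By$ is orthogonal to $\partial\Phi(y)$ for $y\in D(A)$. By density, we may assume $x\in D(A)$. Fix $(z,c)\in A$ and put
$$u(t)=T_0(t)x,\qquad Q=\|c\|+\|x-z\|/t.$$
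Then $\|Bu\|\le\|u'\|$ almost everywhere, and $e^{tB}u(t)$ is a Lipschitz solution of the gradient flow of $\Phi$. Lemma 1(c), applied with the subgradient $c-Bz$, gives $\|u'(t)\|\le Q+\|Bu(t)\|$ almost everywhere. It suffices to prove $\|Bu(t)\|\le8Q$.

Any subgradient of $\Phi$ at a point with first coordinate less than $1$ has first coordinate at most $-\frac12$. Hence $u_1$ is nondecreasing, and $u_1(t)\ge\min\{1,x_1+t/2\}$. The one-sided radial derivatives of $\Phi$ show that $\rho_k=|u_k|$ satisfies, almost everywhere,
$$\rho_k'\le-\frac{(\rho_k-r_k)_+}{r_k},\qquad\text{and}\qquad \rho_k'\le-1\ \text{ if }\rho_k>0,\ u_1\ge2^kr_k. \tag{15}$$

Put $q_k=|z_k|/r_k+|x_k-z_k|/t$ for $k\ge2$, so that $\|(q_k)\|_{\ell^2}\le Q$. If $t\le4r_k$, then $\rho_k(t)/r_k\le|x_k|/r_k\le4q_k$. If $t>4r_k$, then (15) gives
$$\frac{\rho_k(t/2)}{r_k}\le1+e^{-t/(2r_k)}\frac{|x_k|}{r_k}\le1+q_k.$$
When $q_k\ge1$, this implies $\rho_k(t)/r_k\le2q_k$. When $q_k<1$ and $u_1(t/2)\ge2^kr_k$, the second inequality in (15) gives $\rho_k(t)=0$.

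Any remaining index satisfies $\rho_k(t)/r_k\le2$ and
$$r_k<t/4\le x_1+t/4<2^kr_k\le\tfrac14.$$
The intervals $(r_k,2^kr_k)$ are disjoint, so there is at most one such index. If there is one, then $Q\ge\frac12$. Indeed, either $z_1<1$ and $\|c\|\ge\frac12$, or $z_1=1$ and $\|x-z\|/t\ge\frac34$. Thus $\|Bu(t)\|\le4Q+4Q$, as required.

(b) Put $\varphi(s)=\Phi(se)$. Its slopes on $[0,1]$ lie in $[-1,-\frac12]$. Since $\Phi(x)\ge\varphi(x_1)$, we have $\varphi'(s)e\in A(se)$ almost everywhere. So $u(t)=(1-t)e$ solves (1) on $[0,1]$ with a bounded $f$. For $0<t\le1$, continue with
$$u(1+t)=\big(0,(r_kte^{-it/r_k})_k\big),\qquad f(1+t)=\big(-1,(r_ke^{-it/r_k})_k\big),$$
and put $f=0$ after time $2$.

The nonnegative function $\Phi(x)+x_1$ vanishes when $x_1=0$ and $|x_k|\le r_k$ for all $k$. Hence $-e\in\partial\Phi(x)$ at such points. The finite coordinate truncations of $u$ are therefore strong solutions for the truncations of $f$, and $u$ is the weak solution on $[0,2]$. Finally, $|u_k'(1+t)|\ge t$ for every $k\ge2$, so $u$ has no derivative at any point of $(1,2)$. $\square$

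## 4. Application

If $A$ satisfies $(R_M)$ and has a zero, then $T_0$ satisfies the hypothesis (2) of [1], with rate $O(1/t)$. We now transfer the estimates to iterations; for the linear discrete theory, see Blunck [19]. We then verify $(R_M)$ for two classes of operators.

**Theorem 9.** *Let $T:H\to H$ have a fixed point $z$. Suppose that $R=I-T$ satisfies $(R_M)$ and that $T$ is averaged, that is, for some $\beta>0$,*
$$\|Tx-Ty\|^2+\beta\|Rx-Ry\|^2\le\|x-y\|^2,\qquad x,y\in H.$$
*Then, for $1<p<\infty$, every sequence $x_{n+1}=Tx_n+e_n$ satisfies*
$$\|(x_n-Tx_n)\|_{\ell^p}\le K_p\big(\|x_0-z\|+\|(e_n)\|_{\ell^p}\big). \tag{16}$$
*Moreover,*
$$\|T^{n+1}x-T^nx\|\le\frac{K\|x-z\|}{n+1}. \tag{17}$$
*The constants depend only on $M$, $\beta$, and, for $K_p$, on $p$.*

*Proof.* By inserting $z$ at the start of the sequence, we may assume $x_0=z$. Put $v_n=x_{n+1}-x_n=e_n-Rx_n$. It suffices to estimate $(v_n)$ on an arbitrary finite range $0\le n\le m$.

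Let $p\ge2$. Put $y_n=Tx_{n+1}-Tx_n$ and $\delta_n=\|v_n\|^2-\|y_n\|^2$. The interpolant $u(n+s)=x_n+sv_n$, $0\le s\le1$, satisfies
$$u'+Ru=e_n+R(x_n+sv_n)-Rx_n.$$
Nonexpansiveness of $T$ and monotonicity of $R$ give
$$\|R(x_n+sv_n)-Rx_n\|^2\le2\langle Rx_{n+1}-Rx_n,v_n\rangle\le(1+\beta^{-1})\delta_n.$$
Let $S$ and $Y$ be the $\ell^p$ norms of $(v_n)$ and $(y_n)$ on our range. Since $v_0=e_0$ and $v_{n+1}=y_n+e_{n+1}-e_n$, we have $Y\le S\le Y+2\|e\|_p$. Therefore
$$\sum\delta_n^{p/2}\le S^p-Y^p\le2pS^{p-1}\|e\|_p.$$
Theorem 6 gives $S\le K_p(\|e\|_p+S^{1-1/p}\|e\|_p^{1/p})$, and hence $S\le K_p\|e\|_p$.

For $p<2$, fix $\lambda>0$. Set $\tilde x_0=z$ and $\tilde x_{n+1}=T\tilde x_n+\tilde e_n$, where $\tilde e_n$ is the projection of $x_{n+1}-T\tilde x_n$ onto the ball of radius $\lambda$ about $0$. Then $d_n=\|x_n-\tilde x_n\|$ satisfies
$$d_{n+1}\le(d_n+\|e_n\|-\lambda)_+.$$
Let $U=\{n\le m:d_{n+1}>0\}$. Summing over each maximal block of consecutive elements of $U$ gives $\lambda\,\#U\le\sum_U\|e_n\|$. Outside $U\cup(U+1)$, the two sequences have the same increments and the same errors. As in Step 3, the case $p=2$ now yields
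$$\lambda^2\#\{n:\|v_n\|>\lambda\}\le K\sum\min\{\|e_n\|^2,\lambda\|e_n\|\}.$$
This implies (16) for $1<p<2$. For (17), take $e_0=x-z$ and $e_n=0$ for $n\ge1$, and use that $\|T^{n+1}x-T^nx\|$ is nonincreasing. $\square$

For such $T$, a bounded sequence generated by (3) has $e_n=O(\theta_n)$. Its residuals thus belong to $\ell^p$ whenever $(\theta_n)$ does, with no condition on the variation of $(\theta_n)$. By Lemma 2(b), Theorem 9 also applies to the proximal point method $T=J_\lambda$ whenever $A$ satisfies $(R_M)$ and has a zero. The constants are then independent of $\lambda$. For general maximal monotone operators, the corresponding bound has order $n^{-1/2}$ [20].

Next, let $F:H_1\to H_1$ be $\nu$-strongly monotone and $\Lambda$-Lipschitz. Let $L:H_1\to H_2$ be bounded and linear, and let $g$ be proper, lower semicontinuous, and convex on the Hilbert space $H_2$. The operator
$$A(x,y)=(Fx+L^*y,\ \partial g(y)-Lx) \tag{18}$$
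is maximal monotone. If $g$ is the support function of a closed convex set $Q$, each zero of $A$ consists of a solution of the variational inequality for $F$ on $L^{-1}(Q)$ and a multiplier. This operator need not be angle-bounded. Indeed, for $F=I$ and $g=0$, the vector $w=(0,y)$ has $\langle Aw,w\rangle=0$, although $Aw\neq0$ if $L^*y\ne0$.

**Theorem 10.** *The operator (18) satisfies $(R_M)$ with $M=3+(3\Lambda+4\|L\|)/\nu$. In particular, if it has a zero, its proximal point iterates satisfy (16) and (17).*

*Proof.* A tangent pair has the form $w=(x,y)$, $a=(d_1+L^*y,d_2-Lx)$, where $(x,d_1)$ is tangent to $F$ and $(y,d_2)$ is tangent to $\partial g$. Thus $\|d_1\|\le\Lambda\|x\|$ and $\operatorname{Re}\langle d_1,x\rangle\ge\nu\|x\|^2$. By Lemma 2(a), $\langle d_2,y\rangle$ is real and nonnegative.

Put $W=\|w\|$ and $Z=\|i\xi w+a\|$. The real and imaginary parts of $\langle i\xi w+a,w\rangle$ give
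$$\nu\|x\|^2\le ZW,\qquad |\xi|W^2\le ZW+\Lambda\|x\|^2+2\|L^*y\|\|x\|.$$
If $|\xi|\ge2\|L\|$, the last term is at most $|\xi|W^2/2$. Otherwise, the first component of $i\xi w+a$ gives $\|L^*y\|\le Z+(2\|L\|+\Lambda)\|x\|$. In both cases $|\xi|W\le MZ$. $\square$

Finally, let $S\ge I$ be self-adjoint in a real Hilbert space $X$. Let $X_\alpha$ be the associated scale, with norms $|v|_\alpha=\|S^{\alpha/2}v\|$. Consider the elastic system
$$y''+Sy+\mathcal D(y')=f. \tag{19}$$
For linear self-adjoint damping comparable to $S^\alpha$, $\frac12\le\alpha\le1$, Chen and Triggiani [21] proved that the semigroup is analytic. We obtain a nonlinear counterpart.

**Theorem 11.** *Let $\frac12\le\alpha\le1$, and let $\mathcal D:X_\alpha\to X_{-\alpha}$ be $\Lambda$-Lipschitz and $\nu$-strongly monotone. In $H=X_1\times X$, define the operator of (19) by*
$$A(y,v)=(-v,\,Sy+\mathcal Dv),\qquad D(A)=\{(y,v)\in X_1\times X_1:Sy+\mathcal Dv\in X\}.$$
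*Then $A$ is maximal monotone and has all the properties in Theorem 6.*

*Proof.* Monotonicity is immediate. The equation $(I+A)(y,v)=(g_1,g_2)$ reduces to $v+Sv+\mathcal Dv=g_2-Sg_1$. The left-hand side is a Lipschitz, strongly monotone map from $X_1$ to $X_{-1}$, hence is onto. So $A$ is maximal.

In (6), the difference quotients of the velocity converge in $X_1$. Those of its image under $\mathcal D$ converge in $X_{-1}$ and are bounded in $X_{-\alpha}$, so they converge weakly there. Thus a tangent pair has the form $w=(y,v)$, $a=(-v,Sy+d)$, with
$$|d|_{-\alpha}\le\Lambda|v|_\alpha,\qquad \operatorname{Re}\langle d,v\rangle\ge\nu|v|_\alpha^2.$$
Define $W$ and $Z$ as before. We may assume $\xi\ne0$ and $Z\le|\xi|W$. Taking real and imaginary parts gives
$$\nu|v|_\alpha^2\le ZW,\qquad |\xi|W^2\le ZW+\Lambda|v|_\alpha^2+2|Sy|_{-\alpha}|v|_\alpha.$$
Let $P$ be the spectral projection on which $S^\alpha\le|\xi|$. Since $1-\alpha\le\alpha$ and $S\ge I$, we have $|PSy|_{-\alpha}\le|\xi|^{1/2}W$. The second component of $i\xi w+a$ gives
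$$|(I-P)Sy|_{-\alpha}\le|\xi|^{-1/2}(Z+|\xi|W)+\Lambda|v|_\alpha.$$
Hence $|Sy|_{-\alpha}\le3|\xi|^{1/2}W+\Lambda|v|_\alpha$, and
$$|\xi|W^2\le ZW+(3\Lambda+18)|v|_\alpha^2+\tfrac12|\xi|W^2.$$
This proves $(R_M)$ with $M=2+(6\Lambda+36)/\nu$. $\square$
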